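# A Short Proof of Stability and Suboptimality Bounds for Linearly Solvable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the guarantees of Leong, Horowitz and Burdick for linearly solvable stochastic systems. The setting is a first exit problem on a compact domain, with polynomial data, positive definite costs, and the origin counted as part of the exit set. Every feasible point of their sum of squares relaxation gives an approximate value function. This function is finite in the interior of the domain and is a stochastic control Lyapunov function wherever it is finite. It bounds the cost of its own feedback and satisfies their a priori error bound. The proof compares the approximations directly with trajectory costs, using the second derivative test, one completed square and Itô's formula. It needs neither a solution of the Hamilton-Jacobi-Bellman equation nor a viscosity comparison theorem.

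## I. INTRODUCTION

A feedback computed from an approximate value function should come with two guarantees: that it stabilizes the system, and that its cost is close to optimal. For systems whose noise matches the control penalty, a logarithmic change of variable makes the Hamilton-Jacobi-Bellman (HJB) equation linear [4]–[6]. Horowitz and Burdick [3] used this fact to compute polynomial bounds on its solution by sum of squares (SOS) programming, justifying the bounds by the classical maximum principle. Leong, Horowitz and Burdick [1] then obtained both guarantees. Their approximate value function is a stochastic control Lyapunov function (SCLF), and the cost of its feedback obeys an a priori bound [1, Thms. 19, 21, 23 and Cor. 22].

The proofs in [1] and in the journal version [2] are the only ones we know of, and both pass through the exact solution of the HJB equation. That solution is assumed to exist in the viscosity sense and is identified with the optimal cost by dynamic programming. It is then placed between the two polynomials by the comparison theorem of Crandall, Ishii and Lions [7, Thm. 3.3]. Even the positivity of the Lyapunov function is obtained this way. The comparison theorem rests on doubling of variables and the theorem on sums. As stated, it also needs a zeroth order coefficient bounded away from zero, whereas here that coefficient vanishes at the origin.

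This paper removes the exact solution from the argument. One identity, applied to the lower polynomial, bounds the cost of the computed feedback from above. The same identity, applied to the upper polynomial plus a small constant, bounds the cost of every control from below. The added constant also disposes of trajectories that never exit. Thus the existence assumption, the dynamic programming principle and the comparison theorem all drop out. Stability follows from the same supermartingale as the cost bound, so no Lyapunov theorem has to be quoted.

The tools are classical. Completing the square is the verification argument of stochastic control [8]. Thijssen and Kappen [9] give an exponential form of it for exact solutions. Chertkov [10, Sec. 2] uses it with inexact solutions to certify controllers, for finite horizons and additive noise. The supermartingale approach to stability is that of Kushner [11] and Khasminskii [12]. The contribution here is to show that these tools suffice for the guarantees of [1], with degenerate noise and possibly infinite exit times.

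Section II fixes the setting and Section III states the relaxation. Section IV contains the results and their proofs. Section V works through an example, and Section VI concludes.

## II. BACKGROUND

### A. Notation

Let $\Omega\subset\mathbb R^n$ be compact with $0\in\Omega$. The *exit set* is $\Gamma=\partial\Omega\cup\{0\}$. A function is *positive definite* if it vanishes at $0$ and is positive elsewhere in $\Omega$. The class $\mathcal K$ consists of the continuous nondecreasing functions $\mu:[0,\infty)\to[0,\infty)$ that vanish exactly at $0$. For a symmetric positive definite matrix $R$, write $|u|_R^2=u^TRu$.

### B. The Linearly Solvable Control Problem

Consider the system

$$dx_t=\big(f(x_t)+G(x_t)u_t\big)\,dt+B(x_t)\,d\omega_t,\qquad x_0=x\in\Omega, \tag{1}$$

where $f,G,B$ are polynomial and $\omega$ is a Brownian motion with covariance $\Sigma_\epsilon$. Trajectories are stopped at the first time $T\le\infty$ at which they meet $\Gamma$. A *control* is a progressively measurable process $u$ for which (1) has a solution up to $T$.

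Let $q$ and $\phi$ be positive definite polynomials, and put $r(x,u)=q(x)+\frac12|u|_R^2$. The cost and the value function are

$$J(x,u)=\mathbb E\Big[\phi(x_T)\mathbf 1_{\{T<\infty\}}+\int_0^T r(x_t,u_t)\,dt\Big],\qquad V^*(x)=\inf_u J(x,u).$$

Throughout, the system is *linearly solvable*: for some $\lambda>0$,

$$\lambda GR^{-1}G^T=B\Sigma_\epsilon B^T=:\Sigma. \tag{2}$$

Define

$$\mathcal Lv=f^T\nabla v+\tfrac12\operatorname{Tr}(\Sigma\nabla^2v),\qquad L^uv=\mathcal Lv+(Gu)^T\nabla v,\qquad \mathcal Av=qv-\lambda\mathcal Lv.$$

The linear HJB equation for the *desirability* $\Psi=e^{-V/\lambda}$ is $\mathcal A\Psi=0$, with boundary data $\psi=e^{-\phi/\lambda}$ on $\Gamma$. We do not assume that it has a solution.

### C. Stochastic Control Lyapunov Functions

**Definition 1.** The origin is *stable in probability* if, for every $\rho>0$, $P\{\sup_t|x_t|>\rho\}\to0$ as $x\to0$. It is *asymptotically stable in probability* if, in addition, $P\{\lim_{t\to\infty}x_t=0\}\to1$ as $x\to0$.

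**Definition 2.** A $C^2$ function $V$ is a (time-invariant) *SCLF* on a set containing $0$ if $V(0)=0$ and there are $\mu\in\mathcal K$ and a feedback $u$ such that $V(x)\ge\mu(|x|)$ and $L^uV\le0$ on that set.

We use three textbook facts [13].

- An SDE whose coefficients are smooth near a compact set has a unique solution until it leaves that set.
- By Itô's formula, $V(x_t)-\int_0^tL^{u_s}V(x_s)\,ds$ is a martingale when stopped so that the state stays in a compact set near which $V$ is $C^2$.
- A continuous nonnegative supermartingale $Y$ with constant $Y_0$ satisfies $P\{\sup_tY_t\ge a\}\le Y_0/a$ for $a>0$. It converges almost surely, and $\mathbb EY_\infty\le Y_0$.

## III. SUM-OF-SQUARES RELAXATION OF THE HJB EQUATION

The program in [1] minimizes $\epsilon$ subject to SOS certificates for a list of polynomial inequalities. Only the following consequences of feasibility are needed. They are in force throughout Section IV.

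**Assumption 3.** The polynomials $\Psi_l,\Psi_u$ and the number $\epsilon$ satisfy

$$\mathcal A\Psi_l\le0\le\mathcal A\Psi_u\quad\text{on }\Omega, \tag{3a}$$

$$0\le\Psi_l\le\psi\le\Psi_u\quad\text{on }\Gamma, \tag{3b}$$

$$\Psi_u-\Psi_l\le\epsilon\quad\text{on }\Omega, \tag{3c}$$

$$\Psi_l(0)=1,\qquad x^T\nabla\Psi_l\le0\quad\text{on }\Omega. \tag{3d}$$

The inequality in (3d) follows by summing the coordinatewise monotonicity constraints $x^i\partial_{x^i}\Psi_l\le0$ of [1]. As in [1, Secs. II-B and V], the origin is treated as a boundary point with $\psi(0)=1$. In particular $\epsilon\ge0$. Section V shows that this convention is necessary.

The approximate value function and its feedback are

$$V_u=-\lambda\log\Psi_l,\qquad u^\epsilon=-R^{-1}G^T\nabla V_u.$$

The constraints allow $\Psi_l$ to vanish at points of $\partial\Omega$. At such points $V_u=+\infty$.

## IV. ANALYSIS

We first determine the signs of the two polynomials and derive the identity. Applied to $\Psi_u$, the identity gives the error bound. Applied to $\Psi_l$, it gives the Lyapunov property, stability and the cost bound.

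### A. Signs of the Approximate Desirability Functions

**Proposition 4.** We have $\Psi_u\ge0$ on $\Omega$, $\Psi_l<1$ on $\Omega\setminus\{0\}$, and $\Psi_l>0$ on $\Omega\setminus\Gamma$.

*Proof.* Let $v$ be $\Psi_l$ or $-\Psi_u$, so that $\mathcal Av\le0$. A positive maximum of $v$ over $\Omega$ can be attained only on $\Gamma$. Indeed, at any other maximum point $\nabla v=0$ and $\nabla^2v\preceq0$, so $\mathcal Av\ge qv>0$. The first claim follows because $-\Psi_u<0$ on $\Gamma$. The second follows because $\Psi_l(0)=1$, while $\Psi_l\le\psi<1$ on $\Gamma\setminus\{0\}$.

For $x\in\Omega\setminus\Gamma$, let $s_1$ be the first $s>1$ with $sx\in\partial\Omega$. The polynomial $p(s)=\Psi_l(sx)$ is nonincreasing on $[1,s_1]$ by (3d), and $p(s_1)\ge0$ by (3b). If $p(1)\le0$, then $p$ vanishes on this interval and hence identically. This contradicts $p(0)=1$. ∎

### B. Error of the Approximate Value Function

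**Proposition 5.** Let $\Psi$ be $C^2$. Where $\Psi>0$, put $V=-\lambda\log\Psi$ and $u_\Psi=-R^{-1}G^T\nabla V$. Then, for every vector $u$,

$$L^uV+r(x,u)=\tfrac12|u-u_\Psi|_R^2+\frac{\mathcal A\Psi}{\Psi}. \tag{4}$$

*Proof.* The chain rule and (2) give

$$\mathcal LV=-\lambda\frac{\mathcal L\Psi}{\Psi}+\frac1{2\lambda}\nabla V^T\Sigma\nabla V=-\lambda\frac{\mathcal L\Psi}{\Psi}+\tfrac12|u_\Psi|_R^2.$$

Now add $(Gu)^T\nabla V=-u^TRu_\Psi$ and $r=q+\frac12|u|_R^2$. ∎

**Theorem 6.** Let $\eta=e^{-\|V^*\|_\infty/\lambda}$. Under Assumption 3, on $\Omega$,

$$V_u\le V^*-\lambda\log\Big(1-\min\Big\{1,\frac\epsilon\eta\Big\}\Big),$$

where the right side is read as $+\infty$ if $\epsilon\ge\eta$.

*Proof.* Fix $\delta>0$. By Proposition 4, the function $W=-\lambda\log(\Psi_u+\delta)$ is smooth near $\Omega$. Since $\mathcal A(\Psi_u+\delta)=\mathcal A\Psi_u+q\delta\ge0$, identity (4) gives $L^uW+r\ge0$ for every $u$. By (3b), $W<\phi$ on $\Gamma$. In particular $W(0)<0$.

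Take any control of finite cost, and let $\tau\le T$ be the first time at which $x_t\in\Gamma$ or $W(x_t)\le0$. Before $\tau$ the state lies in the compact set $\{y\in\Omega:W(y)\ge0\}$. This set omits the origin, so $q$ is bounded away from zero on it. Finite cost therefore forces $\tau<\infty$ almost surely.

Apply Itô's formula up to $t\wedge\tau$ and let $t\to\infty$, using bounded and monotone convergence. This gives the first inequality in

$$W(x)\le\mathbb E\Big[W(x_\tau)+\int_0^\tau r\,dt\Big]\le J(x,u).$$

The second holds because either $W(x_\tau)\le0$, or $\tau=T$ and $W(x_\tau)<\phi(x_T)$.

Hence $W\le V^*$, and letting $\delta\to0$ gives $\Psi_u\ge e^{-V^*/\lambda}$. If $\epsilon<\eta$, then (3c) and $e^{-V^*/\lambda}\ge\eta$ yield

$$\Psi_l\ge e^{-V^*/\lambda}-\epsilon\ge\Big(1-\frac\epsilon\eta\Big)e^{-V^*/\lambda}. \tag{5}$$

Taking logarithms completes the proof. ∎

### C. The Approximate Value Function is an SCLF

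**Theorem 7.** Under Assumption 3, $V_u$ is an SCLF on the set $\{x\in\Omega:\Psi_l(x)>0\}$ where it is finite. This set contains the origin and the interior of $\Omega$, and on it

$$L^{u^\epsilon}V_u\le-q-\tfrac12|u^\epsilon|_R^2. \tag{6}$$

*Proof.* Inequality (6) follows from (4) with $\Psi=\Psi_l$ and $u=u^\epsilon$. By Proposition 4, the function $V_u:\Omega\to[0,\infty]$ is continuous, finite in the interior, and zero exactly at the origin. Put

$$\mu(s)=\min_{y\in\Omega}\big[V_u(y)+\max\{s-|y|,0\}\big].$$

This function is nondecreasing and 1-Lipschitz, and it vanishes exactly at $s=0$. Thus $\mu\in\mathcal K$. Taking $y=x$ shows that $\mu(|x|)\le V_u(x)$. ∎

**Proposition 8.** For $x\in\Omega\setminus\Gamma$, system (1) with feedback $u^\epsilon$ has a unique solution up to $T$, and

$$Y_t=V_u(x_{t\wedge T})+\int_0^{t\wedge T}r(x_s,u^\epsilon(x_s))\,ds$$

is a continuous nonnegative supermartingale.

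*Proof.* For $a>V_u(x)$, the closed-loop coefficients are smooth near the compact set $\{y\in\Omega:V_u(y)\le a\}$. There is thus a unique solution up to the first time $T_a$ at which $x_t\in\Gamma$ or $V_u(x_t)=a$. By (6) and Itô's formula, $Y_{t\wedge T_a}$ is a nonnegative supermartingale. Hence $V_u(x_t)$ reaches $a$ with probability at most $V_u(x)/a$. Almost surely, then, $T_a=T$ for all large $a$. Fatou's lemma preserves the supermartingale inequality as $a\to\infty$. ∎

**Corollary 9.** The feedback $u^\epsilon$ makes the origin stable in probability. If the origin is isolated in $\Gamma$, for instance if it is interior to $\Omega$, then it is asymptotically stable in probability.

*Proof.* Trajectories starting on $\Gamma$ are constant. For the others, $Y_t\ge\mu(|x_t|)$, so

$$P\{\sup_t|x_t|>\rho\}\le V_u(x)/\mu(\rho),$$

which tends to $0$ as $x\to0$.

Almost surely $Y_t$ has a finite limit. On $\{T=\infty\}$ it follows that $\int_0^\infty q(x_t)\,dt<\infty$ and that $V_u(x_t)$ converges. The first fact gives times $t_k\to\infty$ with $x_{t_k}\to0$. The second then gives $V_u(x_t)\to0$, so $x_t\to0$.

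Finally, choose $\rho$ so that the closed ball of radius $\rho$ about $0$ meets $\Gamma$ only at $0$. A trajectory that stays in this ball either stops at $0$ or has $T=\infty$. Hence $P\{x_t\to0\}\ge1-V_u(x)/\mu(\rho)$. ∎

The condition on the origin is implicit in [1], where the Lyapunov theorems quoted from [12] concern a full neighborhood of $0$. It is also necessary, because trajectories starting on $\Gamma$ do not move. The hypothesis in [1, Cor. 22] that $\Sigma$ be positive definite is not needed.

### D. Bound on the Trajectory Cost

**Theorem 10.** Under Assumption 3, the closed-loop cost $J_u(x)=J(x,u^\epsilon)$ satisfies, on $\Omega$,

$$V^*\le J_u\le V_u\le V^*-\lambda\log\Big(1-\min\Big\{1,\frac\epsilon\eta\Big\}\Big). \tag{7}$$

*Proof.* The first inequality holds by the definition of $V^*$, and the last is Theorem 6. By (3b), $\phi\le V_u$ on $\Gamma$. This proves the middle inequality for $x\in\Gamma$. For other $x$, it shows that the cost along a trajectory is at most $Y_\infty$. Therefore $J_u(x)\le\mathbb EY_\infty\le Y_0=V_u(x)$. ∎

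**Remark 11.** In [1], $V^*$ denotes both the optimal cost and $-\lambda\log\Psi^*$, where $\Psi^*$ is a continuous viscosity solution of $\mathcal A\Psi=0$ in $\Omega\setminus\Gamma$ with $\Psi^*=\psi$ on $\Gamma$. The two bounds relating $V_u$ to $V^*$ also hold under the second definition alone.

To see this, suppose that $\Psi^*-\Psi_u$ has a positive maximum. It is attained off $\Gamma$, and $\Psi_u$ is a test function there. The definition of a viscosity subsolution gives $q\Psi^*\le\lambda\mathcal L\Psi_u\le q\Psi_u$ at that point, which is impossible since $q>0$. So $\Psi^*\le\Psi_u$, and (5) applies. The symmetric argument gives $\Psi_l\le\Psi^*$. It is well known that comparison simplifies when one of the two functions is smooth; see the introduction of [14].

## V. EXAMPLE

Consider $dx=(-x+xu)\,dt+x\,d\omega$ on $\Omega=[-1,1]$, with $R=\lambda=\Sigma_\epsilon=1$, $q=x^2/2$ and $\phi=x^2\log2$. The polynomials $\Psi_l=1-x^2/2$ and $\Psi_u=1-x^2/3$ satisfy

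$$\mathcal A\Psi_l=-\frac{x^4}{4},\qquad \mathcal A\Psi_u=\frac{x^2(1-x^2)}{6},$$

and Assumption 3 holds with $\epsilon=1/6$. Since $V^*\le V_u\le\log2$, with equality at $\pm1$, we have $\eta=1/2$. The feedback $u^\epsilon=-2x^2/(2-x^2)$ therefore makes the origin asymptotically stable in probability, at a cost of at most $V^*+\log(3/2)$.

The example also shows why (3b) must be imposed at the origin. Otherwise $\Psi_u\equiv1/2$ and $\epsilon=0$ would be allowed, and (7) would force $J_u=V_u$. But by (4) the drift of $Y$ is $-x^4/(4\Psi_l)$, so $J_u<V_u$ for $0<|x|<1$.

## VI. CONCLUSION

The Lyapunov property and the suboptimality bound of [1] follow from identity (4), applied once to each polynomial of a feasible pair. The Lyapunov property needs only calculus, and the bounds on cost need only Itô's formula and basic supermartingale facts. Like the results of [1], these statements are conditional on feasibility. They do not address when the SOS program is feasible, or whether its optimal $\epsilon$ tends to zero as the degree grows.
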